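# Exact Confidence Intervals of Fisher Length for Symmetric Heavy-Tailed Distributions: The Optimal Smoothing Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamás, Szentpéteri and Csáji (2024) built exact confidence intervals for the center of a symmetric distribution on the line from $n$ i.i.d. observations. Their length bound has order $n^{-(1-1/p)}$ under a finite $p$th moment, $1<p\le2$. We study how far such intervals can be shortened at each distribution. The benchmark is $2z/\sqrt{nI_r}$, where $z$ is the normal quantile and $I_r$ is the Fisher information after Gaussian smoothing at radius $r$. Fix a confidence level of at least $1/2$ and a bound on the $p$th moment, $0<p\le2$. We prove that the benchmark can be attained within a factor $1+o(1)$, with probability tending to one uniformly over the class, if and only if $r\,n^{p/(3p+2)}\to\infty$. For finite variance the threshold is $n^{-1/4}$, whereas the earlier guarantee for point estimation reaches radius $n^{-1/13}$. Our randomized interval is exact for every symmetric distribution and, for a given tolerance, uses neither $p$ nor the moment bound. The lower bound also covers conservative confidence sets.

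## 1 Introduction

Symmetry makes it possible to quantify uncertainty without knowing a moment of the data. The resampled median-of-means (RMM) interval of Tamás et al. (2024) uses it to obtain exact coverage and a high-probability bound on the length. That bound is compared with a lower bound of Devroye et al. (2016). The latter rests on asymmetric distributions, so it does not limit what can be done for symmetric data. Indeed, symmetry is known to allow root-$n$ estimation without moments (Huber, 1964; Novikov et al., 2023). For the limits of inference without symmetry, see Hammouda et al. (2026).

It remains to ask how short an exact interval can be at a given distribution, and whether heavy tails matter at all. Asymptotically, the Fisher information is attainable without knowing the distribution (Stone, 1975), but the convergence is not uniform. Gupta et al. (2022) proposed the smoothed Fisher information $I_r$ as a finite-sample replacement. A smaller radius $r$ gives a more demanding benchmark. For an unknown symmetric distribution with variance $\sigma^2$, Gupta et al. (2023) attained it with a point estimator, down to radius $\sigma n^{-1/13}$ at fixed confidence.

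Another line of work uses the Hellinger modulus as its benchmark. Wang and Gao (2026) attain it up to constants for symmetric log-concave laws, and Compton and Valiant (2025) show that it is unattainable for general symmetric unimodal laws. These results do not determine the smallest usable radius.

In this paper we find that radius. For symmetric i.i.d. data with $p$th central moment at most $M$, $0<p\le2$, and fixed confidence parameters, it has order
$$M^{1/p}\,n^{-p/(3p+2)},$$
with no logarithmic factor.

- At a large enough multiple of this radius, an exact interval comes within any prescribed factor $1+\varepsilon$ of the benchmark, once $n$ is large enough (Theorem 4.2).
- At any fixed multiple, every confidence set loses a factor bounded away from one. Below the threshold the loss grows polynomially (Theorem 5.1).

The moment order therefore governs the resolution at which an interval can be efficient. We also obtain the worst-case length, with its leading constant (Corollary 5.1).

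## 2 Symmetric Location Estimation

We use the following assumptions.

**A1.** $Y_1,\dots,Y_n$ are i.i.d. real random variables.

**A2.** $W\doteq Y_1-\mu$ has the same distribution as $-W$.

**A3.** $\mathbb E|W|^p\le M$ for some $p\in(0,2]$ and $M>0$.

Let $\mathcal P(p,M)$ be the class of these distributions, with $\mu\in\mathbb R$ arbitrary. Tamás et al. (2024) treat $p=1+a\in(1,2]$.

Throughout, $G$ is an independent standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\varphi_r$ is the density of $rG$. The letters $c,C$ denote positive constants that are absolute unless they carry subscripts.

Write $I(f)\doteq\int f'^2/f$ for the Fisher information of a density. Let $f_r$ be the density of $W+rG$, and set $I_r\doteq I(f_r)$. Adding independent noise cannot increase Fisher information, so $I_r$ is nonincreasing in $r$.

For a miscoverage probability $\alpha\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$, put
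$$z\doteq\Phi^{-1}(1-\alpha/2),\qquad t\doteq\log\frac1{\alpha\delta},\qquad \gamma\doteq\frac p{3p+2},\qquad \ell_n(r)\doteq\frac{2z}{\sqrt{nI_r}}.$$
We call $\ell_n(r)$ the *Fisher length* at radius $r$. Note that $\gamma\le1/4$.

Two earlier results serve for comparison. At a fixed level, the RMM length bound has order $M^{1/p}(\log(1/\delta)/n)^{1-1/p}$. For $p=2$, the estimator of Gupta et al. (2023) has error at most $(1+o(1))\sqrt{2\log(2/\delta)/(nI_r)}$ with probability $1-\delta$, for radii down to $\sigma(\log(1/\delta)/n)^{1/13}$. Their $o(1)$ term is explicit. We work with a fixed tolerance $\varepsilon$ and do not track how constants depend on it.

## 3 Learning the Score

We first construct a point estimator for one block of data. Its outline follows Stone (1975), Bickel (1982) and Gupta et al. (2023): estimate a score function, make it odd about a preliminary center, and solve an estimating equation.

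The main ingredient is a risk bound for a regularized kernel score. Related bounds in empirical Bayes theory carry logarithmic factors (Jiang and Zhang, 2009; Wibisono et al., 2024). We avoid them by combining the variance and the bias into an exact derivative.

**Lemma 3.1.** *Let $X_1,\dots,X_m$, $m\ge4$, be i.i.d. with any distribution. Let $f$ be the density of $X_1+rG$, let $\rho\doteq-f'/f$, and define*
$$\hat\rho(x)\doteq\frac{-\sum_i\varphi_r'(x-X_i)}{1/r+\sum_i\varphi_r(x-X_i)}.\tag{1}$$
*Then*
$$\mathbb E\int(\hat\rho-\rho)^2f\le\frac C{r^2}\int\frac f{1+mrf}.$$

*Proof.* By scaling, take $r=1$. Fix $x$ and put
$$k_i\doteq\varphi(x-X_i)\in[0,1],\qquad \xi_i\doteq(x-X_i-\rho(x))k_i,\qquad D\doteq1+\sum_ik_i .$$
Then $\hat\rho-\rho=(\sum_i\xi_i-\rho)/D$. Differentiating $f=\mathbb Ek_1$ gives
$$\mathbb E\xi_1=0,\qquad \mathbb E\xi_1^2\le\mathbb E[(x-X_1-\rho)^2k_1]=f\,(1-\rho').$$

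Let $D_*\doteq1+\sum_{i\ge3}k_i$. By Chernoff's inequality, $D_*\ge1+mf/4$ except with probability $e^{-mf/16}$. Hence $\mathbb ED_*^{-j}\le C(1+mf)^{-j}$ for $j=2,4$.

The diagonal terms of $(\sum_i\xi_i)^2/D^2$ satisfy $\mathbb E[\xi_1^2D^{-2}]\le\mathbb E\xi_1^2\,\mathbb ED_*^{-2}$. For the cross terms, use $D^{-2}=\int_0^\infty ye^{-yD}dy$ and
$$|\mathbb E\,\xi_1e^{-yk_1}|=|\mathbb E\,\xi_1(e^{-yk_1}-1)|\le y\,(f\,\mathbb E\xi_1^2)^{1/2}.$$
By independence, $\mathbb E[\xi_1\xi_2D^{-2}]\le6f\,\mathbb E\xi_1^2\,\mathbb ED_*^{-4}$.

Set $h\doteq f/(1+mf)$, so that $h'=-\rho f/(1+mf)^2$. Summing the terms gives
$$f\,\mathbb E(\hat\rho-\rho)^2\le C\,\frac{mf^2(1-\rho')+\rho^2f}{(1+mf)^2}\le C\big(h(1-\rho')-\rho h'\big)=C\big(h-(h\rho)'\big).$$
Since $|h\rho|\le|f'|\to0$ at $\pm\infty$, integration finishes the proof. □

We also need two elementary facts.

**Lemma 3.2.** *(a) If $\mathbb P(|W|\le s)\ge1/2$, then $I_r\ge1/(18(r^2+s^2))$.*

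*(b) For bounded $g$, let $\psi(y)\doteq\mathbb Eg(y+rG)$ and $q(y)\doteq\mathbb Eg(y+rG)^2$. For $|h|\le r$,*
$$\psi(y+h)^2\le e^{h^2/r^2}q(y),\qquad|\psi'(y)|\le\frac{\sqrt{q(y)}}r,\qquad|\psi''(y+h)|\le\frac{C\sqrt{q(y)}}{r^2}.$$

*Proof.* (a) The density $f_r$ gives mass at least $1/3$ to $[-s-r,s+r]$. Thus $\sqrt{I_r}\ge\int|f_r'|\ge2\sup f_r\ge1/(3(s+r))$.

(b) Write $\psi(y+h)=\mathbb E[g(y+rG)\exp(hG/r-h^2/(2r^2))]$. Apply the Cauchy–Schwarz inequality to this identity and to its first two derivatives in $h$. □

Let $\chi_B(x)\doteq\max\{-B,\min\{x,B\}\}$. Algorithm 1 selects its radius from the observed tails.

---

**Algorithm 1: Block Estimator**

**Inputs:** $b$ observations and $\eta\in(0,1/256]$, with $m\doteq\lfloor\eta b\rfloor\ge4\eta^{-4}$.

1. Split the data into parts $\mathcal D_1,\dots,\mathcal D_4$ of sizes $2m$, $m$, $m$ and $N\doteq b-4m$.
2. Form $m$ disjoint pairs from $\mathcal D_1$. Let $\hat H(x)$ be the fraction of pairs whose absolute difference exceeds $x$. Set $s\doteq\min\{x\ge0:\hat H(x)\le1/4\}$. If $s=0$, return the lower median of $\mathcal D_2$.
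3. With $u(r)\doteq r^2/(r^2+s^2)$, let $\hat r$ be the smallest $r>0$ such that
$$u(r)\ge\eta^{-2}m^{-1/2}\quad\text{and}\quad\hat H\big(\eta\,m\,r\,u(r)\big)\le\eta\,u(r).\tag{2}$$
4. Let $\tilde\mu$ be the smallest zero of $\theta\mapsto\sum_{Y\in\mathcal D_2}\chi_1((Y-\theta)/(2s))$. Set $w\doteq s/(\eta\sqrt m)$.
5. Compute (1) from $\mathcal D_3$ with radius $\hat r$, and set $\psi\doteq\hat\rho*\varphi_{\hat r}$.
6. Return the smallest minimizer $\hat\mu$ of $|\Psi|$ on $[\tilde\mu-w,\tilde\mu+w]$, where
$$\Psi(\theta)\doteq\frac1{2N}\sum_{Y\in\mathcal D_4}\big[\psi(\tilde\mu+Y-\theta)-\psi(\tilde\mu-Y+\theta)\big].$$

---

The radii satisfying (2) form a nonempty closed half-line, so $\hat r$ exists. The output is translation equivariant.

**Theorem 3.1.** *Assume A1–A3, and let $r_*\doteq(2/\eta)^{1+1/p}(64M)^{1/p}m^{-\gamma}$. For an absolute constant $C_0\ge4$, Algorithm 1 satisfies*
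$$\mathbb E\min\big\{b\,I_{r_*}(\hat\mu-\mu)^2,\ \eta^{-1/4}\big\}\le1+C_0\,\eta^{1/4}.$$

*Proof.* Take $\mu=0$.

*The radius.* Let $H(x)\doteq\mathbb P(|W-W'|>x)$ for an independent copy $W'$, and put $S\doteq(64M)^{1/p}$. Given the two magnitudes, $|W-W'|\ge\max\{|W|,|W'|\}$ with probability at least $1/2$. Together with Markov's inequality, this gives
$$\tfrac12\mathbb P(|W|>x)\le\tfrac12\big(1-\mathbb P(|W|\le x)^2\big)\le H(x)\le\tfrac18(S/x)^p.\tag{3}$$

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), with probability at least $1-\eta$,
$$\sup|\hat H-H|\le(2\eta\sqrt m)^{-1}.$$
Condition on a part $\mathcal D_1$ for which this holds. The error is at most $1/8$. It is also at most $\eta u(r)/2$ whenever the first condition in (2) holds. In particular, (3) yields $s\le S$ and $\mathbb P(|W|\le s)\ge1/2$.

If $s=0$, then $\mathbb P(W>0)=\mathbb P(W<0)\le1/4$. The output is then zero except with probability $2e^{-m/8}\le\eta$. Assume from now on that $s>0$.

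Let $x\doteq r_*/S$. Then $u(r_*)\ge\min\{x^2,1\}/2$. As $\gamma\le1/4$, the first condition in (2) holds at $r_*$. Also $u(r_*)\ge m^{-2\gamma}/2$, so
$$(\eta u(r_*))^{1+p}(mx)^p\ge m^{p-\gamma(3p+2)}=1.$$
By (3), $H(\eta mr_*u(r_*))\le\eta u(r_*)/8$, and the second condition holds too. Thus $\hat r\le r_*$.

Write $r\doteq\hat r$, $u\doteq u(\hat r)$ and $I\doteq I_{\hat r}\ge I_{r_*}$. Lemma 3.2(a) and (2) give
$$\frac u{r^2}\le18I,\qquad\frac w{r\sqrt u}\le\frac1{\eta u\sqrt m}\le\eta,\qquad\frac1{\sqrt N}\le\eta\sqrt u.\tag{4}$$

*The preliminary center.* We have $w\le s$, and so $\mathbb E\chi_1((W+w)/(2s))\ge w/(4s)$. Chebyshev's inequality shows that $|\tilde\mu|\le w$ except with probability $32\eta^2$.

*The score.* Put $L\doteq\eta mru$. By (2) and (3), $\mathbb P(|W|>L)\le3\eta u$. Moreover, $\mathbb P(r|G|>L)\le(\eta mu)^{-2}\le\eta u$. Splitting the integral at $\pm2L$, we obtain
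$$\int\frac{f_r}{1+mrf_r}\le\frac{4L}{mr}+4\eta u=8\eta u.$$
Lemma 3.1 and (4) now give $\mathbb E\int(\hat\rho-\rho)^2f_r\le C\eta I$. Except with probability $C\eta^{1/2}$, this integral is at most $\eta^{1/2}I$. In that case
$$A\doteq\int\hat\rho\rho f_r\ge(1-\eta^{1/4})I,\qquad V\doteq\int\hat\rho^2f_r\le(1+\eta^{1/4})^2I.$$

*The estimating equation.* Condition also on parts $\mathcal D_2,\mathcal D_3$ for which these bounds hold. Apply Lemma 3.2(b) with $g=\hat\rho$. By Fubini's theorem, $\mathbb Eq(W)=V$ and $\mathbb E\psi'(W)=A$.

Each summand of $\Psi(0)$ is odd in $Y$ and therefore has mean zero. Since $|\tilde\mu|\le w\le\eta r$,
$$\mathbb E\Psi(0)^2\le e^{\eta^2}V/N.\tag{5}$$
On the window $|\theta-\tilde\mu|\le w$, the shifts $\tilde\mu\pm\theta$ have magnitude at most $3w\le r$. The derivative bounds and (4) yield
$$\mathbb E\sup_{|\theta-\tilde\mu|\le w}|\Psi'(\theta)+A|\le\sqrt V\Big(\frac1{r\sqrt N}+\frac{Cw}{r^2}\Big)\le C\eta I.$$
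Hence, except with probability $C\eta^{3/4}$, we have $\Psi'\le-(1-2\eta^{1/4})I$ throughout the window. The window contains zero, so
$$|\hat\mu|\le\frac{|\Psi(0)|}{(1-2\eta^{1/4})I}.$$
This also holds when the minimizer is an endpoint.

By (5) and $N\ge(1-4\eta)b$, the successful event contributes at most $1+C\eta^{1/4}$ to the expectation in the theorem. The exceptional events have total probability at most $C\eta^{1/2}$, so they contribute at most $C\eta^{1/4}$. □

## 4 Confidence Intervals

The learned score need not be monotone, so inverting its sign-flip test need not give an interval. We therefore use it only within blocks and apply a monotone test to the block estimates. Inverting such tests is classical (Hartigan, 1969; Maritz, 1979). Independent block estimates are also the basis of the intervals of Kuchibhotla et al. (2024).

---

**Algorithm 2: Exact Confidence Interval**

**Inputs:** the sample, a level $\alpha$, a tolerance $\kappa\in(0,1/100]$ and an integer $k$.

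1. Set $k'\doteq\lceil\kappa k\rceil$, $\eta\doteq(\kappa/C_0)^4$ and $B\doteq(2\kappa)^{-1/2}$. Form $k+k'$ pairs of disjoint blocks of size $b\doteq\lfloor n/(2k+2k')\rfloor$.
2. For each block, draw a fair sign. Multiply the block by it, run Algorithm 1, and multiply the output by the same sign.
3. Let $D_1,\dots,D_{k'}$ be the half-differences of the estimates in the first $k'$ pairs. Let $X_1,\dots,X_k$ be the averages in the remaining pairs.
4. Set $\hat\sigma\doteq\inf\{\sigma>0:\frac1{k'}\sum_l\chi_B(D_l/\sigma)^2\le1+2\kappa\}$.
5. Put $c_l(\theta)\doteq\chi_B((X_l-\theta)/\hat\sigma)$, read as $B\,\mathrm{sign}(X_l-\theta)$ if $\hat\sigma=0$. Define $T(\theta)\doteq\sum_lc_l(\theta)$ and $T_\epsilon(\theta)\doteq\sum_l\epsilon_lc_l(\theta)$.
6. Draw $U$ uniformly from $[0,1]$. With $\mathbb P_\epsilon$ uniform on $\{\pm1\}^k$, set
$$\pi(\theta)\doteq\mathbb P_\epsilon\big(T_\epsilon(\theta)>T(\theta)\big)+U\,\mathbb P_\epsilon\big(T_\epsilon(\theta)=T(\theta)\big).$$
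7. Return $\Theta_n\doteq\{\theta:\alpha/2\le\pi(\theta)\le1-\alpha/2\}$.

---

**Theorem 4.1.** *Assume A1 and A2, and let $b$ be large enough for Algorithm 1. Then $\Theta_n$ is a possibly empty interval, and $\mathbb P(\mu\in\Theta_n)=1-\alpha$.*

*Proof.* For each $\epsilon$, the difference $T_\epsilon-T=-2\sum_{l:\epsilon_l=-1}c_l$ is nondecreasing in $\theta$. Hence $\pi$ is nondecreasing, and $\Theta_n$ is an interval.

Translation equivariance and Step 2 make each block estimate symmetric about $\mu$. The same holds for each $X_l$. Given $\hat\sigma$ and the magnitudes $|X_l-\mu|$, the variable $T(\mu)$ therefore has the law of $T_\epsilon(\mu)$. Its randomized tail probability $\pi(\mu)$ is uniform on $[0,1]$. □

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ and $\alpha,\delta\in(0,1/2]$, one can choose $\kappa$ and $k$, depending only on these three numbers, so that the following holds. Under A1–A3, if*
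$$n\ge C_\varepsilon t\qquad\text{and}\qquad r\ge C_{\varepsilon,p}\,M^{1/p}\,(t/n)^{p/(3p+2)},$$
*then*
$$\mathbb P\big(\operatorname{diam}(\Theta_n)\le(1+\varepsilon)\,\ell_n(r)\big)\ge1-\delta.$$

*Proof.* Take $\kappa=c\varepsilon$ and $k=\lceil C_\kappa t\rceil$. For large $C_\varepsilon$, Algorithm 1 applies and $2bk\ge(1-C\kappa)n$. For large $C_{\varepsilon,p}$ we have $r\ge r_*$, so it suffices to treat $r=r_*$. Take $\mu=0$.

*The scale.* By symmetry, $X_1$ and $D_1$ have the same law. Put $v(\sigma)\doteq\mathbb E\chi_B(X_1/\sigma)^2$ and $\sigma_0^2\doteq1/(2bI_r)$. Let $Z,Z'$ be the block estimates that form $X_1$. Jensen's inequality over their signs and Theorem 3.1 give
$$v(\sigma_0)\le\mathbb E\min\{bI_r(Z^2+Z'^2)/2,\,B^2\}\le\mathbb E\min\{bI_rZ^2,\,1/\kappa\}\le1+\kappa.$$
By DKW, except with probability $\delta/2$, the average in Step 4 is within $\kappa$ of $v(\sigma)$ for all $\sigma>0$. Then $\hat\sigma\le\sigma_0$ and $v(\hat\sigma)\le1+3\kappa$, where $v(0)\doteq B^2\,\mathbb P(X_1\ne0)$. Condition on such a value of $\hat\sigma$.

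Suppose $\hat\sigma=0$. Except with probability $\delta/2$, at least $3k/4$ of the $X_l$ vanish. Then $|T(\theta)|\ge Bk/2$ for all $\theta\ne0$. Hoeffding's inequality for the signs gives $\Theta_n\subseteq\{0\}$.

Now suppose $\hat\sigma>0$. Markov's inequality gives $\mathbb P(|X_1|>B\hat\sigma/2)\le16\kappa$. By Hoeffding's inequality, except with probability $\delta/2$,
$$\sum_lc_l(0)^2\le(1+4\kappa)k,\qquad|T(0)|\le\frac{\kappa k}4,\qquad\#\{l:|X_l|\le B\hat\sigma/2\}\ge(1-17\kappa)k.$$
On the window $|\theta|\le\kappa\hat\sigma$, it follows that $\|c(\theta)\|_2\le(1+3\kappa)\sqrt k$. It also follows that $T$ decreases there at rate at least $(1-17\kappa)k/\hat\sigma$.

*The critical value.* Let $\lambda\doteq(1+\kappa)(1+3\kappa)z\sqrt k$. We claim that, on the window,
$$\mathbb P_\epsilon(T_\epsilon(\theta)\ge\lambda)<\alpha/2.\tag{6}$$
Hoeffding's inequality bounds the left side by $\exp(-(1+\kappa)^2z^2/2)$. Since $z^2\sim2\log(2/\alpha)$ as $\alpha\to0$, this proves (6) for $\alpha$ below some $\alpha_\kappa>0$.

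For $\alpha\in[\alpha_\kappa,1/2]$, use Chebyshev's inequality if $\|c\|_2^2\le\sqrt k$. Otherwise use the Berry–Esseen inequality, whose error is at most $CB/\|c\|_2$. In both cases the left side of (6) is at most $1-\Phi((1+\kappa)z)+CBk^{-1/4}$. On this range of $\alpha$, the normal tail falls short of $\alpha/2$ by at least some $c_\kappa>0$. So (6) holds for large $C_\kappa$.

*The length.* Since $z^2\le2t$, we may assume $\lambda\le\kappa k/4$. Then $T(-\kappa\hat\sigma)\ge\lambda$ and $T(\kappa\hat\sigma)\le-\lambda$. By (6) and the monotonicity of $\pi$, the interval $\Theta_n$ lies in the window, and $|T|<\lambda$ on it. Therefore
$$\operatorname{diam}(\Theta_n)\le\frac{2\lambda\hat\sigma}{(1-17\kappa)k}\le(1+C\kappa)\frac{2z}{\sqrt{2bkI_r}}\le(1+\varepsilon)\,\ell_n(r).\qquad\square$$

The midpoint of $\Theta_n$ is a point estimator with error at most $(1+\varepsilon)z/\sqrt{nI_r}$, with probability at least $1-\alpha-\delta$. For $p=2$, the admissible radius has order $\sigma(t/n)^{1/4}$.

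## 5 Lower Bounds

We now show that the exponent $\gamma$ cannot be increased. Procedures may be randomized, and confidence sets are assumed to have measurable infimum and supremum.

The first lemma is a quantitative version, for zero-one loss, of the local minimax bound of Hájek (1972). Write $\mathbf 1\doteq(1,\dots,1)$ and $\partial\doteq\sum_i\partial_i$.

**Lemma 5.1.** *Let $\mathbf W$ have a density $q$ on $\mathbb R^n$ that is absolutely continuous along $\mathbf 1$, and put $S\doteq(\partial q/q)(\mathbf W)$. Suppose that some coupling satisfies $\mathbb E|S-aG|\le\Delta$, where $a\ge0$ and $\Delta>0$. If an estimator based on $\mathbf W+\theta\mathbf 1$ satisfies $\mathbb P_\theta(|\hat\theta-\theta|\le x)\ge1-\alpha'$ for all $\theta$, where $\alpha'\in(0,1)$, then*
$$x\ge\frac{z'}{a+\Delta/\varphi(z')},\qquad z'\doteq\Phi^{-1}(1-\alpha'/2).$$

*Proof.* On an event of probability $y$, the integral of $G$ has magnitude at most $\varphi(\Phi^{-1}(y))$. Thus, for every event $E$, the function $y(\theta)\doteq\mathbb P_\theta(E)$ satisfies
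$$|y'|=|\mathbb E[S\,\mathbb I_E(\mathbf W+\theta\mathbf 1)]|\le a\varphi(\Phi^{-1}(y))+\Delta.$$
Define the bounded function
$$\Gamma(y)\doteq\int_{1/2}^y\frac{dv}{a\varphi(\Phi^{-1}(v))+\Delta}.$$
Then $\theta\mapsto\Gamma(\mathbb P_\theta(E))$ is 1-Lipschitz. The integrand is symmetric about $1/2$ and nondecreasing away from it. Hence $\Gamma$ increases by at least $2\Gamma_*$ over any interval of length $1-\alpha'$, where $\Gamma_*\doteq\Gamma(1-\alpha'/2)$.

Fix $x'>x$. Put $\theta_j\doteq2jx'$ and $E_j\doteq\{\hat\theta>\theta_j-x'\}$. By assumption, $\mathbb P_{\theta_j}(E_j)-\mathbb P_{\theta_j}(E_{j+1})\ge1-\alpha'$. Therefore
$$\Gamma(\mathbb P_{\theta_{j+1}}(E_{j+1}))\le\Gamma(\mathbb P_{\theta_j}(E_{j+1}))+2x'\le\Gamma(\mathbb P_{\theta_j}(E_j))-2\Gamma_*+2x'.$$
As $\Gamma$ is bounded, iteration forces $x'\ge\Gamma_*$. Finally,
$$\Gamma_*=\int_0^{z'}\frac{dy}{a+\Delta/\varphi(y)}\ge\frac{z'}{a+\Delta/\varphi(z')}.\qquad\square$$

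Next we place ripples of width comparable to $r$ in the tails, as far out as the moment bound permits. Perturbations with random signs are a standard device (Ingster, 1987), and hidden fine structure is a known obstacle to adaptation (Ritov and Bickel, 1990; Compton and Valiant, 2025). In our construction every ripple contributes to $I_r$. When the signs are unknown, however, a mirrored pair of ripples helps to locate the center only if it receives at least two observations.

Fix a smooth even density $\beta$, supported in $[-1,1]$, that is constant and positive on $[-1/2,1/2]$. We take it to be the cube of a smooth function, so that $I(\beta)$ and $\int|\beta'|^3/\beta^2$ are finite. Fix also a smooth $\zeta$, compactly supported in $(0,1)$, with $\int\zeta=0$ and $\max|\zeta|=1/2$.

Let $d\doteq C_1r$ for a large absolute constant $C_1$. Let $\omega>0$ and $L\doteq\omega^{-1/p}$, and assume $d\le1$ and $L\ge8$. Choose $J\doteq\lfloor L/(4d)\rfloor$ disjoint cells $(x_j,x_j+d)$ in $[L/4,L/2]$. For $v\in\{\pm1\}^J$, define
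$$q_0(x)\doteq(1-\omega)\beta(x)+\frac\omega L\beta\Big(\frac xL\Big),\qquad\zeta_j(x)\doteq\zeta\Big(\frac{|x|-x_j}d\Big),\qquad q_v\doteq q_0\Big(1+\sum_jv_j\zeta_j\Big).$$
Since $q_0$ is constant on the cells, each $q_v$ is a symmetric density. Its $p$th moment is at most $1+\omega L^p=2$. Let $\bar q\doteq2^{-J}\sum_vq_v^{\otimes n}$.

**Lemma 5.2.** *(a) For every $v$, the density $f\doteq q_v*\varphi_r$ satisfies $\int_{L/4}^{L/2}f'^2/f\ge c\,\omega/r^2$.*

*(b) Under $\bar q$, we have $\partial\bar q/\bar q=S_0+S_1$, where*
$$\mathbb ES_1^2\le C\,n^2\omega^{2+1/p}/r.$$
*The term $S_0$ is a sum of $n$ i.i.d. centered variables with variance $I(q_0)\le I(\beta)$ and third absolute moment at most $C$.*

*Proof.* (a) The outer part $q_v-(1-\omega)\beta$ has Lipschitz constant at most $C\omega/(Ld)$. On $[L/4,L/2]$, the central part contributes at most $C\,\mathbb P(r|G|\ge L/8)\le C(r/L)^3$ to $f$. Since $L^{-2}\le\omega$ and $r\le1/C_1$,
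$$|f-q_v|\le\frac{C\omega}{C_1L}\quad\text{on }[L/4,L/2].$$
The density $q_v$ oscillates by at least $\omega\beta(0)/(2L)$ on each cell. For large $C_1$, the density $f$ retains half of this oscillation. Over $[L/4,L/2]$ we thus have $\int|f'|\ge cJ\omega/L\ge c\,\omega/r$ and $\int f\le C\omega$. The Cauchy–Schwarz inequality proves (a).

(b) Averaging over the signs gives
$$\bar q(\mathbf w)=\prod_iq_0(w_i)\prod_j\Lambda_j(\mathbf w),\qquad\Lambda_j\doteq\frac12\prod_i(1+\zeta_j(w_i))+\frac12\prod_i(1-\zeta_j(w_i)).$$
Set $S_0\doteq\sum_i(q_0'/q_0)(W_i)$ and $S_1\doteq\sum_j\partial\Lambda_j/\Lambda_j$.

Let $A_j$ be the union of the $j$th cell and its mirror image. On these sets $q_0'=0$, and off them $q_v=q_0$. So the summands of $S_0$ have the same joint law under every $q_v^{\otimes n}$ as under $q_0^{\otimes n}$. Their moment bounds follow from the convexity of $(x,y)\mapsto|x|^j/y^{j-1}$ for $j=2,3$.

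Let $n_j$ be the number of observations in $A_j$. If $n_j\le1$, then $\Lambda_j=1$ locally, so $\partial\Lambda_j=0$. In general $|\partial\Lambda_j/\Lambda_j|\le Cn_j/d$. Consequently,
$$(\partial\Lambda_j/\Lambda_j)^2\le C\,n_j(n_j-1)/d^2.$$

The mass of $A_j$ does not depend on $v$ and is at most $\omega/J$. Condition on which indices fall in each $A_j$. The groups are then independent, and group $j$ has density proportional to $\Lambda_j$ on $A_j^{n_j}$. Since $\int_{A_j}\zeta_j'=0$, each $\partial\Lambda_j/\Lambda_j$ has conditional mean zero. Hence
$$\mathbb ES_1^2\le\frac C{d^2}\,J\,n^2\Big(\frac\omega J\Big)^2\le\frac{Cn^2\omega^2}{Lr}.\qquad\square$$

**Theorem 5.1.** *Fix $p\in(0,2]$, $M>0$ and $\alpha\in(0,1/2]$. Let $\Theta_n$ be any confidence set with coverage at least $1-\alpha$ on $\mathcal P(p,M)$.*

*(a) For every $K>0$ there are $\varepsilon>0$ and $n_0$, depending only on $K,p,\alpha$, with the following property. If $n\ge n_0$ and $r\le KM^{1/p}n^{-\gamma}$, then some distribution in $\mathcal P(p,M)$ satisfies*
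$$\mathbb P\big(\operatorname{diam}(\Theta_n)>(1+\varepsilon)\,\ell_n(r)\big)>\varepsilon.$$

*(b) Let $r\le c_pM^{1/p}$. If $\mathbb P(\operatorname{diam}(\Theta_n)\le R\,\ell_n(r))\ge3/4$ throughout $\mathcal P(p,M)$, then*
$$R\ge c_{p,\alpha}\Big(\frac{M^{1/p}n^{-\gamma}}r\Big)^{\frac{3p+2}{4p+2}}.$$

*Proof.* By scaling, take $M=2$, and absorb $2^{1/p}$ into the constants. Let $\hat\theta$ be the midpoint between the infimum and supremum of $\Theta_n$, or zero if this is undefined. A bound on its error probability that holds for all translates of all $q_v$ also holds for all translates of $\bar q$.

(a) By monotonicity of $I_r$, it suffices to take $r=Kn^{-\gamma}$. Put $\omega\doteq\tau r^2$, with $\tau>0$ to be chosen. The construction applies for large $n$.

The outer part of $q_v$ and its derivative tend to zero uniformly. Hence $f\to\beta$ and $f'\to\beta'$, uniformly in $x$ and $v$. Fatou's lemma on $[-1,1]$ and Lemma 5.2(a) give
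$$\liminf_{n\to\infty}\ \min_vI(q_v*\varphi_r)\ge I(\beta)+c\tau.\tag{7}$$

Since $\gamma(3+2/p)=1$, Lemma 5.2(b) gives $\mathbb E|S_1|\le C_{K,p}\,\tau^{1+1/(2p)}\sqrt n$. By Lyapunov's central limit theorem and uniform integrability, $S_0$ can be coupled to $\sqrt{nI(q_0)}\,G$ with mean absolute error $o(\sqrt n)$. Lemma 5.1 therefore applies to $\bar q$ with
$$a\le\sqrt{nI(\beta)},\qquad\Delta=\big(C_{K,p}\,\tau^{1+1/(2p)}+o(1)\big)\sqrt n.$$

Suppose that the conclusion fails, for a given $\varepsilon<1/2$, at arbitrarily large $n$. For these $n$, the error of $\hat\theta$ is at most $(1+\varepsilon)\ell_n(r)/2$ with probability at least $1-\alpha-\varepsilon$. Use (7) and Lemma 5.1 with $\alpha'=\alpha+\varepsilon$, and let $n\to\infty$. As $\varphi(z')\ge\varphi(z)$,
$$\frac{z'}{(1+\varepsilon)z}\sqrt{I(\beta)+c\tau}\le\sqrt{I(\beta)}+\frac{C_{K,p}}{\varphi(z)}\,\tau^{1+1/(2p)}.$$
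For small $\tau$, the quantity $\sqrt{I(\beta)+c\tau}$ strictly exceeds the right side. Fix such a $\tau$. The factor in front tends to one as $\varepsilon\to0$, so a small enough $\varepsilon$ gives a contradiction.

(b) Put $\omega\doteq(r/n)^{p/(2p+1)}$. For small $r$ we have $d\le1$ and $L\ge r^{-1/5}\ge8$. Lemma 5.2 gives $\mathbb E|S_0+S_1|\le C\sqrt n$ and, for every $q_v$,
$$I_r\ge c\,\omega/r^2=c\,(n^{-\gamma}/r)^{(3p+2)/(2p+1)}.$$
The error of $\hat\theta$ is at most $Rz/\sqrt{cn\omega/r^2}$ with probability at least $1/4$. Lemma 5.1, with $a=0$ and $\alpha'=3/4$, shows that this number is at least $c/\sqrt n$. Rearranging proves (b). □

Together, Theorems 4.2 and 5.1 identify the threshold. For fixed $\alpha,p,M$, the length $(1+o(1))\ell_n(r_n)$ is attainable with probability $1-o(1)$, uniformly over $\mathcal P(p,M)$, if and only if $r_nn^\gamma\to\infty$. For sufficiency, let $\varepsilon$ and $\delta$ tend to zero slowly enough in Theorem 4.2.

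Finally, we return to the worst-case criterion used for RMM. Following Huber's (1964) principle of least information, let $\mathcal I_p$ be the infimum of $I(f)$ over absolutely continuous symmetric densities with $\int|x|^pf\le1$. The inequality $\sqrt{I(f)}\ge2\sup f$ shows that $\mathcal I_p>0$. The Cramér–Rao inequality gives $\mathcal I_2=1$.

**Corollary 5.1.** *Fix $p\in(0,2]$, $M>0$ and $\alpha\in(0,1/2]$. Let $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. Let $L_n$ be the infimum of the diameters that can be guaranteed with probability $1-\delta_n$ on $\mathcal P(p,M)$ by a set with coverage at least $1-\alpha$ on that class. Then*
$$L_n=(1+o(1))\,\frac{2z\,M^{1/p}}{\sqrt{n\,\mathcal I_p}}.$$
*The same holds if only intervals that are exact for all symmetric distributions are allowed.*

*Proof.* For fixed $\varepsilon$, Theorem 4.2 applies with a radius $r\to0$. Uniformly over the class, $\mathbb E|W+rG|^p\le M+o(1)$. Scaling gives $I_r\ge(1-o(1))\,\mathcal I_pM^{-2/p}$. Letting $\varepsilon\to0$ proves the upper bound.

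For the lower bound, take a density $f$ in the class with $I(f)$ arbitrarily close to $\mathcal I_pM^{-2/p}$. Apply Lemma 5.1 to the midpoint under $f^{\otimes n}$, with $a=\sqrt{nI(f)}$ and $\alpha'=\alpha+\delta_n$. The central limit theorem allows $\Delta=o(\sqrt n)$. □

## 6 Conclusions

For symmetric i.i.d. data with a bounded $p$th moment, $0<p\le2$, an exact interval can attain the Fisher length uniformly at radii of larger order than $n^{-p/(3p+2)}$. No confidence set can do so at or below this order. Requiring exact coverage and an interval shape changes neither this threshold nor the leading constant of the worst-case length.

The threshold is proved sharp at a fixed confidence level. We do not claim that the factor $t^\gamma$ in Theorem 4.2 is optimal. The constants in the construction are large, so it establishes what is achievable and is not proposed as a practical replacement for RMM.
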